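\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=0.9in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\erf}{erf}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title[The critical learning rate of Oja's online PCA]{The critical learning rate of Oja's unnormalized online principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oja's stochastic gradient ascent rule for $p$ principal components omits orthonormalization, so its iterates leave the Stiefel manifold. We ask how far they can go in infinite time, given an orthonormal initial value and arbitrary samples of norm at most one. First, we construct invariant sets and prove that the iterates stay within $O(p\eta)$ of the manifold forever when the learning rate $\eta$ is below an explicit bound of order $1/p$. Second, we construct sample sequences that match these sets. As $\eta\to0$ and $p\eta\to\tau<1$, the largest attainable squared singular value tends to $1/(1-\tau)$. The critical learning rate $\eta^*$, below which every trajectory is bounded and above which some trajectory diverges, satisfies
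\[
1/\eta^*=p+\sqrt{\pi p/2}+O(\log 2p)
\]
uniformly in the dimension of the data. Finally, for independent samples with a bounded density whose support is the unit ball, the iteration diverges with positive probability above the same critical rate.
\end{abstract}

\section{Introduction}
Online principal component analysis (PCA) estimates the leading eigenvectors of a covariance matrix from a stream of samples $\x(1),\x(2),\ldots\in\R^n$. We study the stochastic gradient ascent (SGA) rule of Oja and Karhunen \cite{OK,Oja}. It updates the columns of $\W=[\w_1,\ldots,\w_p]\in\R^{n\times p}$, $1\le p\le n$, by
\begin{equation}\label{eq:SGA}
\w_j(k)=\w_j(k-1)+\eta\,y_j\Big[\x(k)-y_j\w_j(k-1)-2\sum_{i<j}y_i\w_i(k-1)\Big],
\end{equation}
where $y_i=\x(k)^T\w_i(k-1)$ and $\eta>0$ is the learning rate. The rule comes from expanding a Gram--Schmidt step to first order in $\eta$. A step therefore costs only $O(np)$ operations, but it does not preserve the Stiefel manifold $O(n\times p)=\{\W:\W^T\W=\I\}$.

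Liu and Liu \cite{LL23} approximated \eqref{eq:SGA} to first order by diffusions on this manifold. They also found that their candidate for a second-order approximation leaves the manifold, and suggested that the discarded terms of the Gram--Schmidt step are responsible. This raises a question about the algorithm itself. Each step makes an error of order $\eta^2$ in the normal direction. \emph{How much of this error can accumulate in infinite time?}

To measure it, we define
\begin{equation}\label{def:S}
S_{n,p}(\eta):=\sup\|\W(k)\|_2^2,\qquad \eta^*_{n,p}:=\sup\{\eta>0:\ S_{n,p}(\eta)<\infty\}.
\end{equation}
The first supremum runs over all $k\ge0$, all $\W(0)\in O(n\times p)$ and all sample sequences with $\|\x(k)\|_2\le1$. For samples bounded by $M$, one replaces $\eta$ by $\eta M^2$ throughout.

We answer the question in three steps. First, we bound the Gram matrix $\W^T\W$ by diagonal matrices with increasing entries, which gives invariant sets. Second, we show that suitable samples pass the excess length of one column on to later columns and amplify it on the way. Finally, we show that independent samples can produce these sequences.

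\subsection{Previous results and unsolved problems}
The convergence analysis of Oja and Karhunen \cite{OK} assumes that the iterates return infinitely often to a suitable compact set. As \cite{LL23} points out, this is hard to check for \eqref{eq:SGA}. The closest earlier result is the stability lemma \cite[Lemma 3.1]{LL23}. For $k\eta\le T$, it bounds $\|\W(k)\|_F^2$ by a constant that grows exponentially in $T$, and its proof takes $\eta$ exponentially small in $T$. We know of no earlier bound for \eqref{eq:SGA} with $p\ge2$ that is uniform in time.

More is known for related iterations. For $p=1$ and small learning rates, boundedness is known, and Chou and Wang \cite{CW} obtained nearly optimal convergence rates. For Oja's symmetric subspace rule, in which the bracket in \eqref{eq:SGA} is replaced by $\x-\sum_{i\le p}y_i\w_i$, Karhunen \cite{Kar} found exact conditions for boundedness. His restriction on the learning rate does not involve $p$. The landing algorithm of Ablin and Peyr\'e \cite{AP} also moves off the manifold, but it contains a penalty term designed to bring it back. The finite-sample analyses in \cite{Jain,Liang,XL} concern the iteration with exact normalization, where the question does not arise. For the use of \eqref{eq:SGA} in practice, see \cite{CD}.

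Bounding the Gram matrix by a matrix inequality follows the idea of the stability analysis of the subspace rule. Monotone diagonal weights are familiar from the Lyapunov functions of the continuous flows \cite{Bro,LL22}. Here the spacing of the weights has to absorb the discretization error, and the spacing it requires determines the critical rate.

\subsection{Main results}
First, we prove an explicit bound that holds for all time. Let
\begin{equation}\label{def:cp}
c_p:=\tfrac12\big(1+\sqrt{2(p-1)}\big)^2=p-\tfrac12+\sqrt{2(p-1)}.
\end{equation}
If $\eta\le1/(c_p+2)$, then every trajectory in \eqref{def:S} satisfies
\[
\Big(1-\frac{c_p\eta^2}{1-c_p\eta}\Big)\I\preceq\W(k)^T\W(k)\preceq\frac{1}{1-c_p\eta}\,\I,\qquad k\ge0.
\]
See Theorem \ref{thm:explicit}. The constant $c_p$ in the upper bound is optimal as $\eta\to0$ for every odd $p\ge3$. See Theorem \ref{thm:odd}.

Second, we determine how many columns it takes to reach a given norm. Define
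\begin{equation}\label{def:P}
P_\eta(s):=\frac1\eta\Big(1-\frac1s\Big)-\sqrt{\frac{\pi}{2\eta}}\,\erf\big(\sqrt{\log s}\big),\qquad s\ge1.
\end{equation}
For all $n\ge p\ge1$, $0<\eta\le1$ and $s\ge1$, Theorems \ref{thm:upper} and \ref{thm:lower} give
\begin{align*}
p\le P_\eta(s)-20\log(2s)&\ \Longrightarrow\ S_{n,p}(\eta)\le s,\\
p\ge P_\eta(s)+20\log(2s)&\ \Longrightarrow\ S_{n,p}(\eta)>s.
\end{align*}
It follows that $S_{n,p}(\eta)\to1/(1-\tau)$ as $\eta\to0$ and $p\eta\to\tau<1$, and that
\[
\frac1{\eta^*_{n,p}}=p+\sqrt{\frac{\pi p}{2}}+O(\log 2p)
\]
with an absolute constant. See Theorem \ref{thm:critical}. Thus, in contrast with the subspace rule, no fixed learning rate is safe for all $p$.

Finally, we consider independent samples whose law has the unit ball as its support. If $\eta\le1/(c_p+2)$, then $\limsup_k\|\W(k)\|_2^2=S_{n,p}(\eta)$ almost surely. If $\eta>\eta^*_{n,p}$ and the law has a bounded density, the iteration diverges with positive probability. See Theorem \ref{thm:random}. These statements concern infinite time. We do not estimate how long the excursions take to occur, and we do not prove that divergence has probability one.

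\section{Preliminaries}
Let $\y=\W^T\x$. Let $\mb U(\y)$ be the upper triangular $p\times p$ matrix with diagonal entries $y_j^2$ and entries $2y_iy_j$ for $i<j$. One step of \eqref{eq:SGA} is the map
\begin{equation}\label{eq:step}
\Phi_{\x}(\W):=\W\big(\I-\eta\mb U(\y)\big)+\eta\,\x\y^T.
\end{equation}

\subsection{Notation and assumptions}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\preceq$ for the order on symmetric matrices, and $\e_j$ for the coordinate vectors. All samples satisfy $|\x|\le1$. We abbreviate $S=S_{n,p}(\eta)$.

Three properties follow directly from \eqref{eq:SGA}.
\begin{enumerate}[(a)]
\item (scaling) A step depends only on $\sqrt\eta\,\x$. Hence $S_{n,p}$ is nondecreasing in $\eta$, and every upper bound on it also covers variable learning rates $0\le\eta(k)\le\eta$.
\item (equivariance) If $\mb Q^T\mb Q=\I$, then $\Phi_{\mb Q\x}(\mb Q\W)=\mb Q\Phi_{\x}(\W)$.
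\item (freezing) Let $J\subset\{1,\ldots,p\}$. If $\x\perp\w_i$ for all $i\notin J$, then these columns do not move, and the columns indexed by $J$ follow the SGA rule with $|J|$ columns.
\end{enumerate}

Both halves of the proof lead to the same profile. Put
\begin{equation}\label{def:psi}
\kappa:=\sqrt{\eta/2},\qquad \psi(\ell):=\exp\big((\sqrt\ell+\kappa)^2\big),\qquad H(\ell):=\int_0^\ell\frac{\dd l}{\eta\,\psi(l)},
\end{equation}
and $L(s):=\big(\max\{\sqrt{\log s}-\kappa,0\}\big)^2$. Then $\psi(L(s))\ge s$, with equality if $L(s)>0$. We have $P_\eta(s)=\eta^{-1}\int_0^{\sqrt{\log s}}2(z-\kappa)e^{-z^2}\dd z$, and the range $z\le\kappa$ contributes between $-\frac12$ and $0$. The substitution $l=(z-\kappa)^2$ on the remaining range gives
\begin{equation}\label{eq:PH}
H(L(s))-\tfrac12\le P_\eta(s)\le H(L(s)).
\end{equation}
The proofs of two lemmas on scalar recursions are deferred to Section \ref{sec:appendix}.

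\subsection{One step of the iteration}
For $\y,\mb v\in\R^p$, the \emph{tail sums} of the pair $(\y,\mb v)$ are
\[
t_j:=\sum_{i\ge j}y_iv_i\quad(1\le j\le p),\qquad t_{p+1}:=0.
\]
We also write $T_j:=t_j+t_{j+1}$.

\begin{lemma}[one-step identities]\label{lmm:identity}
Let $\W'=\Phi_{\x}(\W)$, $\mb v\in\R^p$ and $\mb u=(\I-\eta\mb U(\y))\mb v$. Then
\begin{gather}
u_j=v_j-\eta y_jT_j,\qquad u_j^2=v_j^2-2\eta(t_j^2-t_{j+1}^2)+\eta^2y_j^2T_j^2,\label{eq:mass}\\
|\W'\mb v|^2=|\W\mb u|^2+2\eta t_1^2+\eta^2\Big(|\x|^2t_1^2-2t_1\sum_jy_j^2T_j\Big).\label{eq:energy}
\end{gather}
\end{lemma}
\begin{proof}
We have $(\mb U\mb v)_j=y_j(y_jv_j+2t_{j+1})=y_jT_j$ and $y_jv_jT_j=t_j^2-t_{j+1}^2$, which gives \eqref{eq:mass}. For \eqref{eq:energy}, expand the square of $\W'\mb v=\W\mb u+\eta t_1\x$ and use $\x^T\W\mb u=\y^T\mb u=t_1-\eta\sum_jy_j^2T_j$.
\end{proof}

\begin{lemma}[no collapse]\label{lmm:collapse}
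Let $0<c\le1$ and $\W^T\W\succeq c\I$. If $\eta(|\y|^2-c|\x|^2)\le2c(1-c)$, then $\W'=\Phi_{\x}(\W)$ satisfies $\W'^T\W'\succeq c\I$. In particular, the bound $\W^T\W\succeq\frac12\I$ is preserved whenever $\eta|\y|^2\le\frac12$.
\end{lemma}
\begin{proof}
Insert $|\W\mb u|^2\ge c|\mb u|^2$ in \eqref{eq:energy} and sum \eqref{eq:mass} over $j$. Since $cT_j^2-2t_1T_j\ge-t_1^2/c$,
\[
|\W'\mb v|^2\ge c|\mb v|^2+\eta t_1^2\big[2(1-c)+\eta|\x|^2-\eta|\y|^2/c\big]\ge c|\mb v|^2.\qedhere
\]
\end{proof}

\begin{lemma}[escape]\label{lmm:escape}
We have $\|\Phi_{\x}(\W)\|\ge|\y|\,(\eta|\y|^2-1-\eta)$. Consequently, either $S\le1+2/\eta$, or some trajectory in \eqref{def:S} satisfies $\|\W(k)\|\to\infty$.
\end{lemma}
\begin{proof}
Since $\y^T\mb U(\y)\y=|\y|^4$, we have $\x^T\Phi_{\x}(\W)\y=|\y|^2(1+\eta|\x|^2-\eta|\y|^2)$. This gives the inequality. Once $\eta\|\W\|^2>2+\eta$, choose $\x$ at every step to be a top left singular vector. Then $|\y|=\|\W\|$, and the norm grows at least geometrically.
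\end{proof}

\section{Invariant sets: stability for all time}
In this section we look for diagonal matrices $\mb D$ such that the inequality $\W^T\W\preceq\mb D$ is preserved by every step.

\begin{lemma}[diagonal barriers]\label{lmm:barrier}
Let $\mb D=\mathrm{diag}(d_1,\ldots,d_p)$ with $1\le d_1\le\cdots\le d_p$. Put $a_1=d_1-1$ and $a_j=d_j-d_{j-1}$ for $j\ge2$. Suppose that $\W^T\W\preceq\mb D$. Then $\sum_jy_j^2/d_j\le1$, and $\W'=\Phi_{\x}(\W)$ satisfies $\W'^T\W'\preceq\mb D$ provided that, for every $\mb v$,
\begin{equation}\label{eq:criterion}
R:=t_1^2+\sum_jy_j^2\big(d_jT_j^2-2t_1T_j\big)\le\frac2\eta\sum_ja_jt_j^2 .
\end{equation}
\end{lemma}
\begin{proof}
The first claim holds because $\|\W\mb D^{-1/2}\|\le1$. For the second, use $|\W\mb u|^2\le\sum_jd_ju_j^2$ in \eqref{eq:energy} and then apply \eqref{eq:mass}. Summation by parts gives $\sum_jd_j(t_j^2-t_{j+1}^2)=t_1^2+\sum_ja_jt_j^2$. Therefore
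\[
|\W'\mb v|^2\le\mb v^T\mb D\mb v-2\eta\sum_ja_jt_j^2+\eta^2R.\qedhere
\]
\end{proof}

\subsection{An explicit barrier}
Our first choice lets $1/d_j$ decrease in arithmetic progression.

\begin{theorem}[uniform stability]\label{thm:explicit}
Let $c_p$ be as in \eqref{def:cp} and $0<\eta\le1/(c_p+2)$. If $\W(0)\in O(n\times p)$ and $|\x(k)|\le1$ for all $k$, then
\[
\Big(1-\frac{c_p\eta^2}{1-c_p\eta}\Big)\I\preceq\W(k)^T\W(k)\preceq\frac{1}{1-c_p\eta}\,\I\qquad\text{for all }k\ge0.
\]
\end{theorem}
\begin{proof}
With $\omega_j=y_j^2/d_j$, we can write
\[
R=\Big(1-\sum_j\omega_j\Big)t_1^2+\sum_j\omega_j\,(d_jT_j-t_1)^2 .
\]
This is a convex combination, so it suffices to bound each square by the right side of \eqref{eq:criterion}. For $p=1$, take $a_1=\eta/2$. The two squares are $t_1^2$ and $a_1^2t_1^2$, so \eqref{eq:criterion} holds, and $d_1\le1/(1-c_1\eta)$.

For $p\ge2$, suppose that $a,h>0$ satisfy
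\begin{equation}\label{eq:ah}
\frac1a+\frac2h\le\frac2\eta,\qquad (1+a)ph\le1,
\end{equation}
and define $1/d_j=1/(1+a)-(j-1)h$. Then $a_1=a$, $a_j=hd_jd_{j-1}$ for $j\ge2$, and $hd_p\le1$. By the Cauchy--Schwarz inequality, $(d_jT_j-t_1)^2\le K_j\sum_ia_it_i^2$, where
\begin{align*}
K_1&=a+\frac{d_1^2}{a_2}=\frac1h-1,\\
K_j&=\frac1a+\frac{d_j^2}{a_j}+\frac{d_j^2}{a_{j+1}}=\frac1a+\frac{d_j}{h}\Big(\frac1{d_{j-1}}+\frac1{d_{j+1}}\Big)=\frac1a+\frac2h\qquad(1<j<p),\\
K_p&=\frac1a+\frac{d_p^2}{a_p}=\frac1a+\frac{1+hd_p}{h}\le\frac1a+\frac2h .
\end{align*}
Also $t_1^2\le a^{-1}\sum_ia_it_i^2$. Hence \eqref{eq:criterion} holds, and the set $\{\W^T\W\preceq\mb D\}$ is invariant. It contains $O(n\times p)$.

Now let $\varrho=\sqrt{2(p-1)}$, $a=\eta(1+\varrho)/2$ and $h=\eta(1+1/\varrho)$. The first condition in \eqref{eq:ah} holds with equality. Moreover $a+(p-1)h=c_p\eta$, so
\[
\frac1{1+a}-(p-1)h\ge1-c_p\eta\ge2\eta\ge h.
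\]
This gives the second condition and the upper bound $d_p\le\bar s:=1/(1-c_p\eta)$.

For the lower bound, put $\delta=\eta(\bar s-1)$ and $c=1-\delta$. Since $\eta\bar s\le\frac12$, we have $c\ge\frac12+\eta$. At every step,
\[
\eta(|\y|^2-c|\x|^2)\le\eta(\bar s-c)=(1+\eta)\delta\le2c(1-c),
\]
and Lemma \ref{lmm:collapse} applies.
\end{proof}

\begin{remark}
The proof also handles initial values off the manifold. Take any $a>0$ and $h=1/(p(1+a))$ in \eqref{eq:ah}. For $p\ge2$, if $\|\W(0)\|^2\le1+a$ and $1/\eta\ge p(1+a)+1/(2a)$, then $\|\W(k)\|^2\le p(1+a)$ for all $k$. By property (a), this bound and Theorem \ref{thm:explicit} hold for decreasing learning rates too. They supply the boundedness that stochastic approximation arguments assume. They do not by themselves select the limit.
\end{remark}

\subsection{A family of barriers}
The proof above allows $y_j^2$ to be as large as $d_j$. But the first $j$ columns form an SGA iteration of their own, and they obey a better barrier than the one that is best for the last column. To use this, we propagate a whole family of barriers at once.

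\begin{lemma}\label{lmm:grid}
Let $0<\eta\le1$, $s\ge1$ and $1\le p\le P_\eta(s)-20\log(2s)$. There exist $0\le\ell_0<\ell_1<\cdots<\ell_p$ such that $\psi(\ell_p)\le s$ and
\begin{equation}\label{eq:grid}
1-e^{-2(\ell_j-\ell_{j-1})}=2\eta\,\psi(\ell_j),\qquad j=1,\ldots,p.
\end{equation}
\end{lemma}
See Section \ref{sec:appendix} for the proof.

\begin{theorem}[sharp upper bound]\label{thm:upper}
Let $n\ge p\ge1$, $0<\eta\le1$ and $s\ge1$. If $p\le P_\eta(s)-20\log(2s)$, then $S_{n,p}(\eta)\le s$.
\end{theorem}
\begin{proof}
Take $\ell_j$ from Lemma \ref{lmm:grid} and put $\sigma_j=\psi(\ell_j)$. For $0<\lambda\le1$, define
\[
d_j^\lambda:=\exp\big((1+\lambda)(\ell_j+\kappa^2/\lambda)\big)\quad(0\le j\le p),\qquad \mb D^\lambda:=\mathrm{diag}(d_1^\lambda,\ldots,d_p^\lambda).
\]
Let $\mathcal I$ be the set of $\W$ with $\W^T\W\preceq\mb D^\lambda$ for every $\lambda\in(0,1]$. It contains $O(n\times p)$.

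By \eqref{eq:grid}, $\ell_j\ge\eta$ for $j\ge1$. So $\lambda=\kappa/\sqrt{\ell_j}$ lies in $(0,1]$, and for this value $d_j^\lambda=\sigma_j$. Hence, for $\W\in\mathcal I$, the matrix of the first $j$ columns has squared norm at most $\sigma_j$. In particular $\|\W\|^2\le s$, and with $y_0:=0$,
\begin{equation}\label{eq:local}
Y_j:=y_{j-1}^2+y_j^2\le\sigma_j .
\end{equation}

It remains to show that $\mathcal I$ is invariant. Fix $\W\in\mathcal I$ and $\lambda\in(0,1]$, and write $d_j=d_j^\lambda$. From $T_j^2\le2t_j^2+2t_{j+1}^2$, the monotonicity of $d_j$ and \eqref{eq:local}, we get
\[
\sum_jy_j^2d_jT_j^2\le2\sum_jY_jd_jt_j^2\le2\sum_j\sigma_jd_jt_j^2 .
\]
Lemma \ref{lmm:barrier} gives $\sum_jY_j/d_j\le2$. Therefore
\[
-2t_1\sum_jy_j^2T_j=-2\sum_jY_jt_1t_j\le\sum_jY_j\Big(2\lambda d_jt_j^2+\frac{t_1^2}{2\lambda d_j}\Big)\le2\lambda\sum_j\sigma_jd_jt_j^2+\frac{t_1^2}{\lambda}.
\]
Adding these estimates yields
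\begin{equation}\label{eq:Rbound}
R\le\Big(1+\frac1\lambda\Big)t_1^2+2(1+\lambda)\sum_j\sigma_jd_jt_j^2 .
\end{equation}
On the other hand, $z\mapsto1-e^{-z}$ is concave and $1+\lambda\le2$, so \eqref{eq:grid} gives
\[
d_j-d_{j-1}=d_j\big(1-e^{-(1+\lambda)(\ell_j-\ell_{j-1})}\big)\ge(1+\lambda)\eta\,\sigma_jd_j,\qquad j=1,\ldots,p.
\]
Finally, $d_0-1\ge(1+\lambda)\kappa^2/\lambda=\frac\eta2(1+1/\lambda)$ and $a_1=(d_1-d_0)+(d_0-1)$. So \eqref{eq:Rbound} implies \eqref{eq:criterion}, and $\mathcal I$ is invariant.
\end{proof}

\section{Accumulation of errors: the critical learning rate}\label{sec:lower}
We now construct sample sequences that attain these barriers up to lower-order terms. The mechanism uses three consecutive columns. Samples nearly parallel to the middle column move the excess length of the first column to the third and amplify it. A longer middle column gives a larger amplification. The middle column is worn down in the process, but it can be rebuilt from earlier columns while its two neighbors are frozen.

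Until the end of Section \ref{subsec:chain}, we assume that $0<\eta\le1$, and outside Lemma \ref{lmm:reset} also that $S<\infty$. For a matrix $\W$, let $\mathcal C(\W)$ be the closure of the set of all iterates that can be reached from $\W$. By continuity, $\W'\in\mathcal C(\W)$ implies $\mathcal C(\W')\subset\mathcal C(\W)$. For $1\le m\le p$, we work with square $m\times m$ matrices and define
\[
\mathcal R_m:=\{\W\in\mathcal C(\I_m):\ \W^T\W\succeq\tfrac12\I\},\qquad N_m(\mb u):=\max_{\W\in\mathcal R_m}|\W\mb u|^2,\qquad s_m:=N_m(\e_m).
\]
By properties (b) and (c), $\|\W\|^2\le S$ on $\mathcal C(\I_m)$. So $\mathcal R_m$ is compact, and $N_m$ is locally Lipschitz and homogeneous of degree two. Freezing the first column shows that $1\le s_1\le\cdots\le s_p\le S$.

\subsection{Rebuilding a column}
\begin{lemma}[reset]\label{lmm:reset}
Let $\W\in\R^{m\times m}$ satisfy $\W^T\W\succeq\frac12\I$, and let $J\subset\{1,\ldots,m\}$. There is $\widetilde\W\in\mathcal C(\W)$ with $\widetilde\W^T\widetilde\W\succeq\frac12\I$ and the same columns as $\W$ outside $J$, such that each column in $J$ is a unit vector orthogonal to all other columns.
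\end{lemma}
\begin{proof}
We can treat the indices in $J$ one at a time, so let $J=\{j\}$. Let $\mb n$ be the unit normal to the other columns with $h:=\mb n^T\w_j>0$. Since $\W^T\mb n=h\e_j$, we have $h\ge1/\sqrt2$. The sample $\x=\mb n/(\sqrt2\,h)$ has norm at most one and gives $\y=\e_j/\sqrt2$. By Lemma \ref{lmm:collapse}, the lower bound on the Gram matrix persists. Only the $j$th column moves, and
\[
\w_j'=\Big(1-\frac\eta2\Big)\w_j+\frac{\eta}{2h}\mb n,\qquad h'-1=(h-1)\Big(1-\frac\eta2-\frac\eta{2h}\Big).
\]
The last factor has modulus at most $1-\eta/2$. Repeating this step makes $\w_j$ converge to $\mb n$.
\end{proof}

\begin{lemma}[rebuilding]\label{lmm:rebuild}
Let $\W\in\mathcal R_m$, let $J$ be nonempty, and put $r=|J|$, $j=\max J$. There is $\widetilde\W\in\mathcal R_m$ with the same columns as $\W$ outside $J$, such that $\widetilde\w_j$ is orthogonal to all other columns and $|\widetilde\w_j|^2=s_r$.
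\end{lemma}
\begin{proof}
Reset the columns in $J$. They now form a matrix $\mb Q\in O(m\times r)$ whose range is orthogonal to the other columns. Choose $\mb V\in\mathcal R_r$ with $|\mb V\e_r|^2=s_r$. By properties (b) and (c), samples in the range of $\mb Q$ replace $\mb Q$ by $\mb Q\mb V$ in the limit and leave the other columns fixed. The resulting Gram matrix is block diagonal with both blocks $\succeq\frac12\I$. Now reset the columns in $J\setminus\{j\}$.
\end{proof}

\subsection{Passing the excess to later columns}\label{subsec:chain}
For $\bmu\in[0,\infty)^m$, let $\sqrt{\bmu}$ be the entrywise square root and put $F(\bmu):=N_m(\sqrt{\bmu})$. Then $F$ is continuous and homogeneous of degree one. We write
\[
\alpha(\theta):=1+\theta+\tfrac12\theta^2,\qquad\beta(\theta):=1-\theta+\tfrac12\theta^2 .
\]

\begin{lemma}[transfer]\label{lmm:transfer}
Let $2\le j\le m-1$, $r=\max\{j-2,1\}$ and $\varepsilon\ge0$. Suppose that $0<\theta<\frac12$ and $\theta<\eta(1-\theta)^2s_r$. Put
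\[
\bxi:=\varepsilon^2\e_1-\alpha(\theta)\e_{j-1}+\beta(\theta)\e_{j+1},\qquad g:=\varepsilon^2\Big(1+\frac{\theta}{2S}\Big)+2\theta\varepsilon .
\]
Let $\bmu\in[0,\infty)^m$ and $f>0$. Suppose that for $0<\phi<f$ the vector $\bmu+\phi\bxi$ is positive at the indices in $\Lambda:=\{1,j-1,j+1\}$ and vanishes at all other indices up to $j$. Then
\[
F(\bmu+f\bxi)\ge F(\bmu)+fg .
\]
\end{lemma}
\begin{proof}
Fix $\phi\in(0,f)$. Put $\mb v=\sqrt{\bmu+\phi\bxi}$ and $b=\theta/\eta$, and let $\delta>0$ be small. We design two steps backward in time, by prescribing their output vectors $\y'$ (first step) and $\y''$ (second step). Both are supported on $\Lambda\cup\{j\}$ and have $j$th entry $\sqrt b$.

\emph{Step 1: the outputs.} Choose the entries of $\y''$ in $\Lambda$ so that $(\y'',\mb v)$ has tail sums
\begin{equation}\label{eq:tails2}
t_1=-\varepsilon\delta,\qquad t_j=t_{j+1}=\delta,\qquad t_l=0\ \text{ otherwise}.
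\end{equation}
This is possible because $v_j=0$ and $v_l>0$ on $\Lambda$. These entries of $\y''$ are $O(\delta)$. Let $\mb u'=(\I-\eta\mb U(\y''))\mb v$. By \eqref{eq:mass}, $u_j'=-2\eta\sqrt b\,\delta$, and $u_l'=v_l+O(\delta^2)$ on $\Lambda$.

Next choose the entries of $\y'$ in $\Lambda$ so that $(\y',\mb u')$ has tail sums
\begin{equation}\label{eq:tails1}
t_1=\varepsilon\delta,\qquad t_j=-(1+\theta)\delta,\qquad t_{j+1}=-(1-\theta)\delta,\qquad t_l=0\ \text{ otherwise}.
\end{equation}
This is consistent, since $t_j-t_{j+1}=-2\theta\delta=\sqrt b\,u_j'$. Again these entries are $O(\delta)$. Let $\mb u=(\I-\eta\mb U(\y'))\mb u'$. Now $T_j=-2\delta$, so $u_j=0$ exactly. Thus $\mb u$ and $\mb v$ agree outside $\Lambda$. Applying \eqref{eq:mass} to both steps gives $v_l^2-u_l^2=4\eta\delta^2\xi_l+O(\delta^4)$ for $l\in\Lambda$. Since these entries of $\mb v$ are positive,
\begin{equation}\label{eq:Nu}
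N_m(\mb u)=F\big(\bmu+(\phi-4\eta\delta^2)\bxi\big)+O(\delta^4).
\end{equation}

\emph{Step 2: the samples.} Choose $\W\in\mathcal R_m$ with $|\W\mb u|^2=N_m(\mb u)$. The vector $\mb u$ vanishes on $J=\{2,\ldots,j\}\setminus\{j-1\}$, which has $r$ elements. So Lemma \ref{lmm:rebuild} lets us assume, without changing $\W\mb u$, that $\w_j$ is orthogonal to the other columns and $|\w_j|^2=s_r$. Define
\[
\x'=\W^{-T}\y',\quad\W'=\Phi_{\x'}(\W),\quad\x''=\W'^{-T}\y'',\quad\W''=\Phi_{\x''}(\W').
\]
At $\delta=0$ both outputs equal $\sqrt b\,\e_j$, and the first step only multiplies $\w_j$ by $1-\theta+\theta/s_r$. In that case
\[
|\x'|^2=\frac b{s_r}<1,\qquad|\x''|^2\le\frac{b}{(1-\theta)^2s_r}<1,\qquad\eta|\y'|^2=\eta|\y''|^2=\theta<\frac12 .
\]
The matrices $\W$ in question lie in a compact set of invertible matrices that does not depend on $\delta$. Hence $|\x'|,|\x''|<1$ and $\eta|\y'|^2,\eta|\y''|^2<\frac12$ for all small $\delta$. By Lemma \ref{lmm:collapse}, $\W',\W''\in\mathcal R_m$.

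\emph{Step 3: the gain.} In both steps, \eqref{eq:tails2} and \eqref{eq:tails1} give $t_1^2=\varepsilon^2\delta^2$ and $t_1T_j=-2\varepsilon\delta^2$, while $t_1y_l^2T_l=O(\delta^4)$ for $l\ne j$. Each sample has squared norm at least $b/S$. Applying \eqref{eq:energy} twice, we obtain
\[
F(\bmu+\phi\bxi)\ge|\W''\mb v|^2\ge|\W\mb u|^2+4\eta\delta^2g+O(\delta^4).
\]
Together with \eqref{eq:Nu}, this shows that $\phi\mapsto F(\bmu+\phi\bxi)$ has derivative at least $g$ wherever it is differentiable. This function is continuous on $[0,f]$ and locally Lipschitz on $(0,f)$, so the lemma follows by integration.
\end{proof}

We now chain these transfers along the odd indices. Given $\theta_1,\theta_2,\ldots$, put $G_0=1$ and
\begin{equation}\label{def:GZ}
G_i:=G_{i-1}\frac{\alpha(\theta_i)}{\beta(\theta_i)},\qquad f_i:=\frac1{G_{i-1}\alpha(\theta_i)},\qquad Z_i:=\sum_{l=1}^if_l\theta_l^2 .
\end{equation}

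\begin{lemma}[amplification]\label{lmm:chain}
Let $q\ge1$ and $2q+1\le p$. Suppose that $0<\theta_i<\frac12$ and $\theta_i<\eta(1-\theta_i)^2s_{\max\{2i-3,1\}}$ for $1\le i\le q$. Then
\[
s_{2q+1}\ge G_q\Big(1+2\sqrt{Z_q}+\frac{\min_i\theta_i}{2S}\Big).
\]
\end{lemma}
\begin{proof}
Let $m=2q+1$ and $K\ge0$, and start from $\bmu=\e_1+K\e_m$. For $i=1,\ldots,q$ in turn, apply Lemma \ref{lmm:transfer} with $j=2i$, $\theta=\theta_i$, $f=f_i$ and $\varepsilon=\varepsilon_i:=\theta_i/\sqrt{Z_q}$. After the $i$th application the vector is
\[
\Big(\sum_{l\le i}f_l\varepsilon_l^2\Big)\e_1+\frac1{G_i}\e_{2i+1}+K\e_m,
\]
so the hypotheses on its entries hold each time. We have $\sum_{i\le q}f_i\varepsilon_i^2=1$ and $\sum_{i\le q}f_i\theta_i\varepsilon_i=\sqrt{Z_q}$. Hence
\[
F\big(\e_1+(K+1/G_q)\e_m\big)\ge F(\e_1+K\e_m)+1+2\sqrt{Z_q}+\frac{\min_i\theta_i}{2S}.
\]
Iterate this $k$ times, divide by $k$ and let $k\to\infty$. By homogeneity and continuity, the left side tends to $F(\e_m)/G_q=s_m/G_q$.
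\end{proof}

\subsection{Sharpness of the barriers}
\begin{theorem}[the optimal constant]\label{thm:odd}
For every odd $p\ge3$ and every $n\ge p$,
\[
S_{n,p}(\eta)=1+c_p\eta+O_p(\eta^2)\qquad\text{as }\eta\to0.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:explicit}, which also gives $S=1+O_p(\eta)$. For the lower bound, let $p=2q+1$ and $\theta_i=\eta/(1+2\eta)$ for all $i$. Then $\theta_i=\eta(1-2\theta_i)<\eta(1-\theta_i)^2$, so Lemma \ref{lmm:chain} applies. Here $G_q=1+2q\eta+O_p(\eta^2)$ and $\sqrt{Z_q}=\sqrt q\,\eta+O_p(\eta^2)$. Thus $S\ge1+(2q+2\sqrt q+\frac12)\eta+O_p(\eta^2)$, and $2q+2\sqrt q+\frac12=c_p$.
\end{proof}

For large $p$, we feed the output of Lemma \ref{lmm:chain} back into its hypothesis. Put $\gamma_{-1}=\gamma_0=1$ and, using \eqref{def:GZ}, define
\begin{equation}\label{eq:recursion}
\theta_i:=\frac{\eta\gamma_{i-2}}{1+2\eta\gamma_{i-2}},\qquad\gamma_i:=G_i\big(1+2\sqrt{Z_i}\big),\qquad i\ge1.
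\end{equation}

\begin{lemma}\label{lmm:recursion}
Let $0<\eta\le1$ and $q\ge0$. If $\gamma_q\le s$, then $2q\le P_\eta(s)+9+13\log s$.
\end{lemma}
See Section \ref{sec:appendix} for the proof.

\begin{theorem}[sharp lower bound]\label{thm:lower}
Let $n\ge p\ge1$, $0<\eta\le1$ and $s\ge1$. If $p\ge P_\eta(s)+20\log(2s)$, then $S_{n,p}(\eta)>s$.
\end{theorem}
\begin{proof}
Suppose that $S\le s$, and let $q=\lfloor(p-1)/2\rfloor$. The numbers in \eqref{eq:recursion} satisfy $0<\theta_i<\frac12$ and
\[
\theta_i=\eta\gamma_{i-2}(1-2\theta_i)<\eta(1-\theta_i)^2\gamma_{i-2}.
\]
So Lemma \ref{lmm:chain} gives, by induction, $\gamma_i\le s_{2i+1}$ for $0\le i\le q$. In particular $\gamma_q\le s$. By Lemma \ref{lmm:recursion},
\[
p\le2q+2\le P_\eta(s)+11+13\log s<P_\eta(s)+20\log(2s),
\]
contrary to the hypothesis.
\end{proof}

\begin{theorem}[the critical learning rate]\label{thm:critical}
The following statements hold uniformly in $n\ge p$.
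\begin{enumerate}[(i)]
\item If $\eta\to0$ and $p\eta\to\tau\in[0,1)$, then $S_{n,p}(\eta)\to1/(1-\tau)$.
\item There is an absolute constant $C$ such that, for all $p\ge1$,
\[
\Big|\frac1{\eta^*_{n,p}}-p-\sqrt{\frac{\pi p}2}\Big|\le C\log(2p).
\]
\item If $\eta<\eta^*_{n,p}$, every trajectory in \eqref{def:S} satisfies $\|\W(k)\|^2\le1+2/\eta$ for all $k$. If $\eta>\eta^*_{n,p}$, some trajectory satisfies $\|\W(k)\|\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
For fixed $s$, we have $\eta P_\eta(s)\to1-1/s$ as $\eta\to0$. Thus (i) follows from Theorems \ref{thm:upper} and \ref{thm:lower} and the trivial bound $S\ge1$. Part (iii) follows from Lemma \ref{lmm:escape} and the monotonicity of $S$ in $\eta$.

For (ii), let $\eta\le1$. By Lemma \ref{lmm:escape}, $S<\infty$ if and only if $S\le3/\eta$. Since $0\le1-\erf z\le e^{-z^2}$ for $z\ge0$,
\[
P_\eta(3/\eta)=\frac1\eta-\sqrt{\frac\pi{2\eta}}+O(1).
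\]
Fix a large absolute constant $C'$ and take $1/\eta=p+\sqrt{\pi p/2}\pm C'\log p$. For large $p$, we get $P_\eta(3/\eta)=p\pm C'\log p+O(1)$ and $\log(6/\eta)=\log p+O(1)$. So Theorem \ref{thm:upper} gives $S<\infty$ for the plus sign, and Theorem \ref{thm:lower} gives $S=\infty$ for the minus sign. The remaining bounded range of $p$ is covered by $0\le1/\eta^*_{n,p}\le c_p+2$, which follows from Theorem \ref{thm:explicit}.
\end{proof}

\section{The case of independent samples}
The sequences of Section \ref{sec:lower} are very special. However, each finite sequence can be perturbed slightly, so random samples of full support will eventually come close to it.

\begin{theorem}[independent samples]\label{thm:random}
Let $\W(0)\in O(n\times p)$, and let the samples be independent with a common law $\nu$ whose support is the closed unit ball of $\R^n$.
\begin{enumerate}[(i)]
\item If $\eta S\le\frac12$, and in particular if $\eta\le1/(c_p+2)$, then $\limsup_k\|\W(k)\|^2=S$ almost surely.
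\item If $\eta S>\frac12$, then $\sup_k\|\W(k)\|^2>1/(2\eta)$ almost surely.
\item If $\eta>\eta^*_{n,p}$ and $\nu$ has a bounded density, then $\|\W(k)\|\to\infty$ with positive probability.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\eta>\frac12$, then (i) is vacuous and (ii) holds at $k=0$. So for these two parts let $\eta\le\frac12$, and consider the compact set
\[
\mathcal K:=\Big\{\W:\ \tfrac12\I\preceq\W^T\W\preceq\tfrac1{2\eta}\I\Big\}.
\]
It contains $\W(0)$. By Lemma \ref{lmm:collapse}, the iteration can first leave $\mathcal K$ only by violating the upper bound.

Fix $s<S$ and $\W\in\mathcal K$. Lemma \ref{lmm:reset}, applied in the column space of $\W$, shows that $\mathcal C(\W)$ contains a point of $O(n\times p)$. By property (b), from every such point some finite sample sequence reaches a squared norm larger than $s$. By continuity, some finite sequence does so from $\W$, and it still does so after small perturbations of $\W$ and of the samples. We now use the compactness of $\mathcal K$ and the support of $\nu$. They give $k_0$ and $\delta>0$ such that, from every point of $\mathcal K$, the squared norm exceeds $s$ within $k_0$ steps with probability at least $\delta$.

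By the Markov property, almost every trajectory that stays in $\mathcal K$ forever has $\|\W(k)\|^2>s$ infinitely often. In case (i) every trajectory stays in $\mathcal K$, and we let $s\uparrow S$. In case (ii) we take $s=1/(2\eta)$, and conclude that almost every trajectory leaves $\mathcal K$.

For (iii), the bounded density gives $\mathbb P(|\x^T\mb n|\le z)\le C_\nu z$ for all unit vectors $\mb n$ and all $z>0$. Suppose that $\|\W\|=\rho$, and let $\mb n$ be a top left singular vector, so that $|\y|\ge\rho|\x^T\mb n|$. With probability at least $1-C_\nu\rho^{-1/3}$ we have $|\y|\ge\rho^{2/3}$. For large $\rho$, Lemma \ref{lmm:escape} then gives
\[
\|\Phi_{\x}(\W)\|\ge\rho^{2/3}\big(\eta\rho^{4/3}-1-\eta\big)\ge2\rho .
\]
So from a state with large norm $\rho$, the norm at least doubles at every later step with probability at least $1-C_\nu\rho^{-1/3}\sum_{k\ge0}2^{-k/3}>0$. Since $S=\infty$ and $\nu$ has full support, such a state is reached with positive probability.
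\end{proof}

\begin{remark}
The law $\nu$ may have mean zero and a covariance matrix with simple eigenvalues, as assumed in \cite{LL23}. The diffusions constructed there stay on the Stiefel manifold for all time and every $\eta$. They therefore do not detect the transition in Theorem \ref{thm:random}.
\end{remark}

\section{Appendix}\label{sec:appendix}
\begin{proof}[Proof of Lemma \ref{lmm:grid}]
Since $P_\eta(s)<1/\eta$, the hypothesis forces $\eta<\frac14$. Let $s_0=\min\{s,1/(4\eta)\}\ge1$. By \eqref{def:P}, $P_\eta(s)\le P_\eta(s_0)+4$. Hence
\begin{equation}\label{eq:s0}
p\le P_\eta(s_0)-20\log s_0-6 .
\end{equation}
In particular, by \eqref{eq:PH}, $L:=L(s_0)>0$ and $\psi(L)=s_0$. For $0\le\ell\le L$, define
\[
\Delta(\ell):=-\tfrac12\log\big(1-2\eta\psi(\ell)\big).
\]
Then $\eta\le\Delta(\ell)\le\frac12\log2$. Also $\Delta(\ell)\le\eta\psi(\ell)e^{2\Delta(\ell)}$, because $1-e^{-z}\ge ze^{-z}$. Start at $L$ and apply $\ell\mapsto\ell-\Delta(\ell)$ for as long as the result is nonnegative. Let $K$ be the number of steps made. It suffices to show that $K\ge p$, since we can then label the first $p+1$ points in increasing order.

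Consider one step from $\ell$ to $\ell^-=\ell-\Delta$, and let $\zeta=\log(\psi(\ell)/\psi(\ell^-))$. Then $\Delta\le\zeta\le\Delta+2\kappa\sqrt\Delta\le1$, and
\[
H(\ell)-H(\ell^-)\le\frac{\Delta}{\eta\psi(\ell^-)}\le e^{\zeta+2\Delta}\le e^{3\zeta}\le1+20\zeta .
\]
The values of $\zeta$ add up to at most $\log s_0$. The final point satisfies $\ell<\Delta(\ell)\le\frac12\log2$. There $\psi(\ell)\le e$, so $H(\ell)\le\ell/\eta\le2\psi(\ell)<6$. Summing over the steps and using \eqref{eq:PH},
\[
P_\eta(s_0)\le H(L)\le K+20\log s_0+6 .
\]
By \eqref{eq:s0}, $K\ge p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:recursion}]
The case $q=0$ follows from \eqref{eq:PH}, so let $q\ge1$. Put $\ell_i=\log G_i$ and $\Delta_i=\ell_i-\ell_{i-1}$. The sequences $\gamma_i$ and $\theta_i$ are nondecreasing, $\theta_i\le\eta\gamma_{i-2}$, and $\ell_q\le\log s$. For $0<\theta<\frac12$, we have $\alpha(\theta)\le e^\theta$, $e^{-\theta}\le\beta(\theta)\le1$ and $\alpha(\theta)-\beta(\theta)=2\theta$. Therefore
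\begin{equation}\label{eq:Delta}
\frac{2\eta\gamma_{i-2}}{1+4\eta\gamma_{i-2}}=\frac{2\theta_i}{1+2\theta_i}\le\log(1+2\theta_i)\le\Delta_i\le2\theta_i .
\end{equation}

\emph{Step 1: counting the steps.} The lower bound in \eqref{eq:Delta} gives $2\le\Delta_i/(\eta\gamma_{i-2})+4\Delta_i$. The upper bound gives
\[
\frac{\Delta_i}{\eta}\Big(\frac1{\gamma_{i-2}}-\frac1{\gamma_i}\Big)\le2\Big(1-\frac{\gamma_{i-2}}{\gamma_i}\Big)\le2\log\frac{\gamma_i}{\gamma_{i-2}} .
\]
Summing over $1\le i\le q$, we obtain
\begin{equation}\label{eq:count}
2q\le\sum_{i=1}^q\frac{\Delta_i}{\eta\gamma_i}+8\log s .
\end{equation}

\emph{Step 2: a lower bound for $\gamma_i$.} By \eqref{eq:Delta}, $\gamma_{i-2}/G_{i-1}\ge e^{-2\theta_i}$. Hence
\[
f_i\theta_i=\frac{\eta\gamma_{i-2}(1-2\theta_i)}{G_{i-1}\alpha(\theta_i)}\ge\eta(1-2\theta_i)e^{-3\theta_i}\ge\eta(1-5\theta_i).
\]
Since $\theta_l\ge\Delta_l/2$ and $\theta_l\le\theta_i$ for $l\le i$, it follows that $Z_i\ge\frac\eta2\ell_i\max\{1-5\theta_i,0\}$. With $\chi(\ell):=e^\ell(1+\sqrt{2\eta\ell})$, we get $\gamma_i\ge(1-5\theta_i)\chi(\ell_i)$. Using $\theta_i\le\eta\gamma_i$, we conclude that
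\begin{equation}\label{eq:gamma}
\frac1{\gamma_i}\le\frac1{\chi(\ell_i)}+5\eta .
\end{equation}

\emph{Step 3: comparison with $\psi$.} Write $z=\sqrt{2\eta\ell}$, so that $\psi(\ell)=e^{\ell+z+\eta/2}$. From $1/(1+z)\le1-z+z^2$ and $e^{-z-\eta/2}\ge1-z-\eta/2$, we have
\begin{equation}\label{eq:chipsi}
\frac1{\chi(\ell)}-\frac1{\psi(\ell)}\le\eta e^{-\ell}\Big(2\ell+\frac12\Big)\le\eta .
\end{equation}
Since $\chi$ is increasing, \eqref{eq:count}, \eqref{eq:gamma} and \eqref{eq:chipsi} give
\[
2q\le\int_0^{\ell_q}\frac{\dd l}{\eta\chi(l)}+13\log s\le H(\ell_q)+\frac52+13\log s .
\]
Moreover, \eqref{eq:gamma} and \eqref{eq:chipsi} give $1/\psi(\ell_q)\ge1/s-6\eta$. Let $L=L(s)$. If $\ell_q>L$, then $\psi'\ge\psi$ and $\psi(L)\ge s$ imply
\[
H(\ell_q)-H(L)\le\frac1\eta\Big(\frac1{\psi(L)}-\frac1{\psi(\ell_q)}\Big)\le6 .
\]
If $\ell_q\le L$, then $H(\ell_q)\le H(L)$. In either case $H(\ell_q)\le P_\eta(s)+\frac{13}2$ by \eqref{eq:PH}, which proves the lemma.
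\end{proof}

\end{document}
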